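# The Speed–Perplexity Frontier of Multi-Token Decoding with an Auxiliary Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A small auxiliary model can accelerate a large language model (LLM), and recent decoders also use it to search for outputs of lower perplexity. We determine how far both goals can be met at once, by any decoder, when next-token distributions are independent and identically distributed across prefixes. Suppose each target call evaluates at most $B=e^L$ prefixes, and the auxiliary model has error $h$, an explicit relative entropy. At $\kappa L/h$ tokens per call, the optimal gap to the best possible log-perplexity is asymptotic to $F(\kappa)/L^2$ times a constant that depends only on the target. The function $F$ is given by a one-dimensional eigenvalue problem. It is constant up to $\kappa_0=0.4102\ldots$ and diverges at $\kappa=1$. Thus a fixed imperfect auxiliary model improves speed but not the leading term of the best attainable gap, and a speed of $0.41L/h$ comes at no leading-order loss. We also determine the optimal gap up to constant factors for every budget and auxiliary model: it is $\min\{h,\ (h/L)\log(1+1/(hL))\}$. The lower bounds cover all adaptive randomized decoders with unlimited access to the auxiliary model.

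## 1 Introduction

The cost of LLM inference is driven largely by the number of sequential calls to the model. Speculative decoding reduces this number by letting an auxiliary model propose prefixes, which the target model evaluates in parallel (Leviathan et al., 2023; Chen et al., 2023). The output distribution is unchanged.

Qin et al. (2024) asked the same mechanism to lower perplexity as well. Their multi-token joint decoding (MTJD) selects a block of tokens by its joint likelihood, and their multi-token assisted decoding (MTAD) approximates this selection with an auxiliary model. They bound the perplexity ratio between the two methods when the models' log-probabilities differ by at most $U$. That bound is at least $e^U$ however much computation is spent. It also leaves the underlying question open: how close to the most likely sequence can any decoder come, given an auxiliary model, a verification budget and a required speed?

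This paper answers the question in the random token-tree model that Pankratov and Alistarh (2025) used for lossless decoding. The contributions are as follows.

1. We find the exact asymptotic trade-off between tokens per call and perplexity (Theorem 3.3).
2. We show that exact MTJD is far from this frontier. At $K$ tokens per call its gap is $\Omega(\log K/K)$, while $O(1/K^2)$ is attainable (Corollary 3.4).
3. We determine how the optimal gap depends on the accuracy of the auxiliary model, uniformly over all budgets (Theorem 3.5).
4. We give a decoder and a lower bound for all decoders, each stated in terms of a single random walk (Propositions 3.6 and 3.7). Both theorems follow from them.

For an accurate auxiliary model there are three regimes. In the table, $\theta$ and $\sigma$ depend only on the target.

| Budget $L=\log B$ | Optimal log-perplexity gap | Tokens per call |
|---|---|---|
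| $L=O(\log(1/h))$ | $\Theta(h)$ | no calls needed |
| $\log(1/h)\ll L\ll 1/h$ | $\sim\dfrac{h}{2\theta L}\log\dfrac1{hL}$ | $\kappa L/h$, any $\kappa<1$ |
| $L\gg 1/h$ | $\sim\dfrac{\sigma^2F(\kappa)}{\theta L^2}$ | $\kappa L/h$, $\kappa<1$ |

## 2 Preliminaries

### 2.1 Decoding with an Auxiliary Model

**Models.** The vocabulary has $d\ge2$ tokens, and prefixes form a $d$-ary tree. We write $|v|$ for the length of $v$, and $u\le v$ if $u$ is a prefix of $v$. Each $v$ carries the target's next-token distribution $p_v$ and an auxiliary output $q_v$. The latter may be a distribution, a hidden state or any other side information.

**Assumption 2.1.** The pairs $(p_v,q_v)$ are i.i.d. copies of a pair $(p,q)$, and the entries of $p$ are bounded below by a positive constant. The function $\psi(\beta)=\log\mathbb E\sum_xp(x)^\beta$ satisfies $\psi(\theta)=\theta\psi'(\theta)$ for some $\theta>0$.

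The last condition holds, for example, when $\max_xp(x)$ has no atoms (Gantert et al., 2011, Example 1.4). The dependence between $p$ and $q$ is arbitrary. Constants $c,C,C_0,C_1,\ldots$ are positive and depend only on the law of $p$.

**Perplexity.** Let $p(v)$ be the product of the target probabilities along $v$, and let $PPL(v)=p(v)^{-1/|v|}$. We use the Hammersley–Kingman–Biggins theorem (see Shi, 2015). If the vertices carry i.i.d. bounded vectors $(s(x))_x$ of outgoing edge costs, then the least cost of a path of length $N$, divided by $N$, converges almost surely to
$$\sup_{\beta>0}\ -\frac1\beta\log\mathbb E\sum_xe^{-\beta s(x)}.\tag{1}$$
Hence the least perplexity at length $N$ tends to $PPL^*=e^{-\psi(\theta)/\theta}$.

**Decoders.** A decoder knows the law of $(p,q)$, may use randomness, and may read every $q_v$ for free. In one *call* it queries at most $B\ge2$ new prefixes and receives their distributions $p_v$. As in tree attention, all ancestors of a queried prefix must be queried in the same call or earlier. Finally the decoder outputs any sequence $\hat v$ of length $N$, verified or not. For $K\ge1$, the *optimal gap* is
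$$\Delta(B,K)=\limsup_{N\to\infty}\ \inf\Big\{\mathbb E\log\frac{PPL(\hat v)}{PPL^*}\ :\ \mathbb E[\text{number of calls}]\le \frac NK\Big\}.$$
It is nonincreasing in $B$ and nondecreasing in $K$. Our lower bounds also hold with $\liminf$. Throughout, $L=\log B$.

### 2.2 The Tilted Walk

Define the *target cost* $S$ and the *draft cost* $\hat S$ to be zero at the root, with
$$S(vx)-S(v)=\psi(\theta)-\theta\log p_v(x),\qquad \hat S(vx)-\hat S(v)=\psi(\theta)-\log\mathbb E[p_v(x)^\theta\mid q_v].$$
Both increments are bounded in absolute value by a constant $C_0$. Put $D=\hat S-S$. Minimizing perplexity means minimizing $S$, since
$$S(v)=\theta|v|\log\big(PPL(v)/PPL^*\big).$$

We have $\mathbb E\sum_xe^{-S(x)}=\mathbb E\sum_xe^{-\hat S(x)}=1$. So there is a random walk $(S_n,D_n)$ with i.i.d. steps, under a law $Q$, such that for all $f\ge0$
$$\mathbb E\sum_{|v|=n}e^{-S(v)}f\big((S(v_i),D(v_i))_{i\le n}\big)=\mathbb E_Qf\big((S_i,D_i)_{i\le n}\big).\tag{2}$$
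Here $v_i$ is the prefix of $v$ of length $i$. This is the many-to-one formula (Shi, 2015). We write $\hat S_n=S_n+D_n$.

The law of $(S_n)$ depends only on the target. Its steps have mean zero and variance $\sigma^2=\theta^2\psi''(\theta)$. This variance is positive, because otherwise $S(x)\equiv0$ and $d=1$.

The *error* of the auxiliary model is
$$h=\mathbb E_QD_1=e^{-\psi(\theta)}\sum_x\mathbb E\Big[p(x)^\theta\log\frac{p(x)^\theta}{\mathbb E[p(x)^\theta\mid q]}\Big].$$
Jensen's inequality gives $0\le h\le\log d$, with $h=0$ exactly when $q$ determines $p$. In that case the gap is zero without any calls, so we assume $h>0$. The condition $|\log p-\log q|\le U$ of Qin et al. implies $h\le\theta^2U^2/2$ (Lemma A.1).

## 3 Methodology

We first state the two main theorems. We then describe the decoder and the lower bound behind them. The proofs are in Appendix A.

### 3.1 The Speed–Perplexity Frontier

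**Definition 3.1.** For $\nu\ge0$ and $\kappa>0$, let
$$\Lambda(\nu)=\min_{\varphi\in H^1_0(0,1),\ \|\varphi\|_2=1}\ \int_0^1\Big(\frac{\varphi'(\xi)^2}2+\frac{\nu\,\varphi(\xi)^2}{\xi}\Big)d\xi,\qquad F(\kappa)=\sup_{\nu\ge0}\Big(\Lambda(\nu)-\frac\nu\kappa\Big).$$
Set $F(0)=\pi^2/2$ and
$$\kappa_0=\Big(\int_0^1\frac{2\sin^2\pi\xi}{\xi}\,d\xi\Big)^{-1}=0.4102\ldots$$

**Lemma 3.2.** *The function $F$ equals $\pi^2/2$ on $[0,\kappa_0]$, is larger beyond $\kappa_0$, and is infinite for $\kappa\ge1$. On $[0,1)$ it is continuous, and*
$$\frac{\kappa^2}{54(1-\kappa)^2}\le F(\kappa)\le\frac{\pi^2}{2(1-\kappa)^2}.$$

**Theorem 3.3.** *Fix the law of $p$. Along any sequence of budgets, speeds and auxiliary models with $hL\to\infty$ and $hK/L\to\kappa\in[0,\infty)$,*
$$L^2\,\Delta(B,K)\ \longrightarrow\ \frac{\sigma^2}{\theta}\,F(\kappa).$$

The theorem covers every fixed auxiliary model as $B\to\infty$. That model enters only through the unit of speed, $L/h$. At $K=1$ the limit is $\pi^2\sigma^2/(2\theta)$, whether the auxiliary model is excellent or useless.

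The following heuristic explains $F$. A budget $e^L$ can cover all prefixes whose costs lie in a corridor of width $L$. A prefix at distance $\xi L$ below the ceiling can be extended by about $\xi L/h$ unverified tokens before its estimated cost leaves the corridor. If $\xi$ has occupation density $\varphi^2$, the decoder therefore makes $(h/L)\int\varphi^2/\xi$ calls per token. Holding the walk to that density costs $(\sigma^2/2L^2)\int\varphi'^2$ per token. The definition of $F$ is the Lagrangian form of this trade-off.

**Corollary 3.4.** *Fix the auxiliary model, and let $K=\lfloor\kappa L/h\rfloor$ with $0<\kappa<1$ and $B\to\infty$. Then $\Delta(B,K)=\Theta(K^{-2})$. Exact greedy MTJD, which repeatedly appends the most likely block of $K$ tokens, has gap at least $(3/2-o(1))\log K/(\theta K)$.*

*Proof.* The first claim follows from Theorem 3.3. The blocks of MTJD are i.i.d., so its gap is $\mathbb E[m_K]/(\theta K)$, where $m_K=\min_{|v|=K}S(v)$. For a branching random walk with bounded steps, normalized as in Section 2.2, $m_K/\log K\to3/2$ in probability (Hu and Shi, 2009, Theorem 1.2). Formula (2) gives $\mathbb P(m_K<-y)\le e^{-y}$, so the negative part of $m_K$ has bounded mean. ∎

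### 3.2 The Value of an Accurate Auxiliary Model

Accuracy does lower the optimal gap as long as $\log B\ll1/h$.

**Theorem 3.5.** *Fix the law of $p$.*

*(a) For every auxiliary model, every $B\ge2$ and every $1\le K\le\max\{1,cL/h\}$,*
$$\Delta(B,K)\ \asymp\ \min\Big\{h,\ \frac hL\log\Big(1+\frac1{hL}\Big)\Big\}.$$
*The implied constants depend only on the law of $p$. A gap of at most $Ch$ is attained with no calls.*

*(b) Along any sequence with $hL\to0$, $L/\log(1/h)\to\infty$ and $\limsup hK/L<1$,*
$$\Delta(B,K)=(1+o(1))\,\frac{h}{2\theta L}\log\frac1{hL}.$$

In particular, a budget polynomial in $1/h$ improves on the auxiliary model alone by at most a constant factor. In the regime of part (b), every speed $\kappa L/h$ with $\kappa<1$ comes at no leading-order loss.

### 3.3 Hybrid Threshold Decoding

Our decoder scores a candidate by the target cost of its verified part plus the draft cost of the rest. It submits every candidate whose score is below a threshold. Intermediate prefixes may exceed the threshold, an idea taken from the longest-prefix rule of MTAD. Many candidates are kept between calls, and they advance by different numbers of tokens.

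A *plan* consists of positive integers $t_0\le t$ and $r$, numbers $\ell>0$ and $\rho\in(0,1]$, an interval $G\subset[0,\ell]$, and a measurable family $(\mathcal A_y)_{y\in G}$. Each $\mathcal A_y$ is a set of trajectories $(S_n,D_n)_{n\le\tau}$ with $t_0\le\tau\le t$, none of which extends another. The $Q$-probability $\rho(y)$ that the walk begins with a member of $\mathcal A_y$ must be at least $\rho$. Every member must satisfy:

- **(P1)** $y+S_n\ge0$ for all $n\le\tau$.
- **(P2)** $y+S_\tau-\log(1/\rho)\in G$.
- **(P3)** One can go from $0$ to $\tau$ in at most $r$ hops $a\to n$, each with $a<n$ and $y+S_a+\hat S_n-\hat S_a\le\ell$.

Fix $y_0\in G$, and let $m$ be least with $d^m\ge t^7e^{y_0}/\rho$. The decoder repeats the following *stage*, starting at the empty prefix.

1. Query the first $m$ levels of the current prefix's subtree. Each of its $d^m$ extensions by $m$ tokens becomes a *particle* with *offset* $y_0$.
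2. For $t^2$ generations, treat all particles in parallel. For a particle $o$ with offset $y$:
   - Keep it with probability $\rho/\rho(y)$, and otherwise discard it.
   - In each of $r$ calls, consider all $o\le a<z$ such that $|z|\le|o|+t$, the cost $S(a)$ is known, and
   $$y+S(a)-S(o)+\hat S(z)-\hat S(a)\le\ell.\tag{3}$$
   Query all strict ancestors of these $z$ that have not yet been queried.
   - Replace $o$ by its descendants $z$ whose trajectory from $o$ lies in $\mathcal A_y$. Give $z$ the offset $y+S(z)-S(o)-\log(1/\rho)$.
3. Move to a surviving particle, extended by a fixed word of length $t$. If none survives, or if the stage's total number of queries is about to exceed $B$, abandon the search. In that case extend the stage's initial prefix by a fixed word of length $m+t^3+t$.
4. Query the remaining strict ancestors of the new prefix.

**Proposition 3.6.** *Suppose a plan satisfies*
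$$t\ge\max\{C_1,\ \ell+\log(1/\rho)\},\qquad B\ge t^{16}e^\ell/\rho,\qquad K(r+1/t)<t_0.$$
*Then $\theta\Delta(B,K)\le(1+\log(1/\rho))/t_0$.*

### 3.4 A Lower Bound for All Decoders

The difficulty is that an unqueried subtree is not unknown. A decoder can search the auxiliary model to any depth and query only exceptionally promising subtrees. We handle this by subtracting from each prefix's cost a credit for its entire draft future. The result is a constraint that closely matches (P3).

For a trajectory of length $t$, put $X_m=S_m-\min_{j\le t}S_j$ for $m<t$, and put $X_t=0$. Call a hop $a\to n$, with $a<n\le t$, *$\ell$-admissible* if it has a *witness* $m\in[n,t]$ with
$$X_m+D_m-D_a\le\ell.$$
Let $R_t(\ell)$ be the least number of such hops that lead from $0$ to $t$, or $\infty$ if this is impossible.

**Proposition 3.7.** *Let $t\ge1$ be an integer, $\mu\ge0$, $\lambda>0$ and $w\ge\lambda t+4\log t+C_1$. Suppose $R=R_t(L+3w)$ satisfies*
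$$\mathbb E_Q\big[e^{-\mu(R-1)};\,R<\infty\big]\le e^{-\lambda t}.$$
*Then*
$$\theta\Delta(B,K)\ \ge\ \lambda\Big(1-\frac{\lambda t+2}{w}\Big)-\frac{\log3}{t}-\mu\Big(\frac1K+\frac1B\Big).$$

## 4 Related Work

**Speculative Decoding.** Tree verification was developed by Miao et al. (2023). Pankratov and Alistarh (2025) used i.i.d. token trees, free drafting and a fixed capacity per call to show that lossless speed-ups with deterministic drafts grow logarithmically in that capacity. Pan (2026) obtains logarithmic rates governed by cross-entropy, without independence. These results concern reproducing the target's output rather than maximizing its likelihood.

**Likelihood-Seeking Decoding.** The question studied here comes from Qin et al. (2024). Their later speculative beam decoder keeps several candidates across calls (Qin et al., 2025). He et al. (2026) analyze beam search with sampled probabilities under a prefix-gap assumption. None of these works determines the best perplexity attainable at a given speed.

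**Search in Branching Random Walks.** Aldous (1992) and Pemantle (2009) studied the search for near-optimal paths without side information. For Bernoulli weights of mean below $1/2$, Pemantle showed that gap $\varepsilon$ requires $N\exp(\Omega(\varepsilon^{-1/2}))$ queries, even if ancestors need not be queried first. Gantert et al. (2011) found the sharp exponent for survival above a linear barrier. Bérard and Gouéré (2010) then proved the prediction of Brunet and Derrida (1997) for binary branching with independent steps. In our notation, beam search of width $B$ has gap asymptotic to $\pi^2\sigma^2/(2\theta L^2)$.

Theorem 3.3 shows that free imperfect side information cannot improve this constant, and it determines how the constant changes when calls are limited. We borrow two ideas from this literature. One is to count the rare favorable vertices that an algorithm can find (Pemantle; Bérard and Gouéré). The other is the second-moment method in a corridor (Gantert et al.).

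## 5 Conclusion

In the i.i.d. token-tree model, a single number $h$ measures what an auxiliary model contributes to likelihood-seeking decoding. It sets the scale of speed, $\log B/h$, and it lowers the order of the optimal gap only while $\log B\ll1/h$.

The results have several limitations. Independence across prefixes is an idealization, and the output length tends to infinity before the budget does. Our decoder uses extensive draft computation and commits tokens in long stages, so it establishes attainability rather than a practical method. When $hL$ is of constant order, or $L=O(\log(1/h))$, we determine the gap only up to constant factors.

## Appendix A: Proof

### A.1 Auxiliary Lemmas

**Lemma A.1.** *(i) $\mathbb E_QD_1^2\le Ch$. (ii) A decoder with no calls attains gap at most $Ch$. (iii) If $|\log p-\log q|\le U$, then $h\le\theta^2U^2/2$.*

*Proof.* (i) The step $D_1$ is bounded and $\mathbb E_Qe^{-D_1}=1$. Hence $h=\mathbb E_Q[D_1+e^{-D_1}-1]\ge c\,\mathbb E_QD_1^2$.

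(ii) Output the sequence that minimizes the conditional expectation of $S$ given all auxiliary outputs. Its expected cost per token tends to (1) with $s(x)=\mathbb E[S(x)\mid q]$. Under the probability measure $\mathbb E\sum_xe^{-\hat S(x)}(\cdot)$, the mean of $\hat S$ is $h$. The mean of $s$ equals that of $S=\hat S-D$, which is
$$h-\mathbb E_Q[D_1e^{-D_1}]=\mathbb E_Q[D_1(1-e^{-D_1})]\le Ch.$$
Jensen's inequality gives $\log\mathbb E\sum_xe^{-\beta s(x)}\ge h-\beta Ch$. So (1) is at most $Ch$.

(iii) The error $h$ is an average of relative entropies of exponential tilts, each by a function with range at most $2\theta U$. Such a relative entropy equals $\int_0^1u\operatorname{Var}_u du$, where $\operatorname{Var}_u\le\theta^2U^2$ is the function's variance under the tilt of strength $u$. ∎

Let $n_*=\lceil3L/h\rceil$. For a horizon $t$, let $\mathcal D(\delta)$ be the event
$$|D_m-D_a-h(m-a)|\le\delta L\quad\text{whenever }0\le a\le m\le t\text{ and }m-a\le n_*.$$
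Let $\mathcal S(\delta)$ be the event that $|S_m-S_a|\le\delta L$ for the same pairs.

**Lemma A.2.** *Let $L\ge1$ and $0<\delta\le1/10$. Then $Q(\mathcal D(\delta)^c)\le2(t+1)^2e^{-c\delta^2L}$. On $\mathcal D(\delta)$, every witness $m$ of a $(1+3\delta)L$-admissible hop from $a$ satisfies $m-a\le n_*$ and*
$$X_m+h(m-a)\le(1+4\delta)L.\tag{4}$$

*Proof.* By Lemma A.1(i), each increment in the definition of $\mathcal D(\delta)$ has variance at most $CL$. Bernstein's inequality and a union bound give the first claim.

If $m-a>n_*$, split $[a,m]$ into pieces of length $n_*$ and a remainder. This gives $D_m-D_a\ge(3-2\delta)L>(1+3\delta)L$, so $m$ is not a witness. Otherwise (4) follows directly from $\mathcal D(\delta)$. ∎

**Lemma A.3.** *Let $1\le y\le H$, and let $\tau$ be the exit time of $y+S_n$ from $[0,H]$. The exit is at the top with probability between $cy/H$ and $Cy/H$, and $\mathbb E_Q\tau\le CyH$. Consequently, for all $y,s\ge1$,*
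$$Q\big(\min_{n\le s}S_n\ge-y\big)\le Cy/\sqrt s.$$

*Proof.* Apply optional stopping to $y+S_n$ and $(y+S_n)^2-\sigma^2n$, using that the overshoot is at most $C_0$. For the last claim, take $H=\sqrt s$ and apply Markov's inequality to $\tau$. The case $y>\sqrt s$ is trivial. ∎

We also use the following standard Feynman–Kac facts (Chung and Zhao, 1995; Kato, 1966). Let $J$ be a bounded open interval with closure in $(0,\infty)$. For $\nu\in\mathbb R$, define $\Lambda_J(\nu)$ as in Definition 3.1, with $J$ in place of $(0,1)$. This eigenvalue is simple, and it is concave and analytic in $\nu$. For a standard Brownian motion $Y$ and a nonempty open interval $J'\subset J$,
$$\lim_{A\to\infty}\frac1A\log\mathbb E\Big[e^{-\nu\int_0^Ads/Y_s};\ Y_{[0,A]}\subset J,\ Y_A\in J'\Big]=-\Lambda_J(\nu),\tag{5}$$
uniformly for $Y_0$ in compact subsets of $J$. For $\nu\ge0$ and $0<\eta\le1/10$, rescaling test functions gives
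$$\Lambda_{(\eta,1+9\eta)}(\nu)\ge\frac{\Lambda(\nu)}{(1+9\eta)^2},\qquad\Lambda_{(\eta,1-\eta)}(\nu)\le\frac{\Lambda(\nu)}{(1-2\eta)^2}.\tag{6}$$

### A.2 Proof of Lemma 3.2

The test function $\sqrt2\sin\pi\xi$ gives $\Lambda(\nu)\le\pi^2/2+\nu/\kappa_0$, with equality at $\nu=0$. Hence $F=\pi^2/2$ on $[0,\kappa_0]$.

As $\nu\downarrow0$, this bound and the spectral gap of the Dirichlet Laplacian force the nonnegative minimizers $\varphi_\nu$ to converge to that sine in $L^2$. By Fatou's lemma, $\liminf\int\varphi_\nu^2/\xi\ge1/\kappa_0$. Since $\Lambda(\nu)\ge\pi^2/2+\nu\int\varphi_\nu^2/\xi$, we obtain $F(\kappa)>\pi^2/2$ for $\kappa>\kappa_0$.

A sine supported on $(\kappa,1)$ gives the stated upper bound. Thus $F$ is a finite convex function of $1/\kappa\in(1,\infty)$, and so it is continuous.

For any test function let $a=\|\varphi'\|_2$. Since $\varphi(\xi)^2\le a^2(1-\xi)$, at most half the mass of $\varphi^2$ lies within $1/a$ of $1$. Using $1/\xi\ge2-\xi$, we get $\int\varphi^2/\xi\ge1+1/(2a)$. Therefore
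$$\Lambda(\nu)\ge\nu+\inf_{a>0}\Big(\frac{a^2}2+\frac\nu{2a}\Big)\ge\nu+\frac{\nu^{2/3}}2.$$
Optimizing over $\nu$ gives the lower bound, and shows that $F=\infty$ for $\kappa\ge1$. ∎

### A.3 Proof of Proposition 3.6

We first analyze one stage with the query limit removed. By induction on the hops in (P3), the target cost at the end of the $i$-th hop is known after $i$ calls. So the $r$ calls find all offspring of a particle. Consequently, whether a vertex is a particle, and its offset, depend only on the pairs and coin flips at its strict ancestors.

Write $y(z)$ for the offset of $z$. By (2), a particle with offset $y$ satisfies
$$\mathbb E\sum_{\text{offspring }z}e^{-y(z)}=\frac{\rho}{\rho(y)}\cdot\frac{e^{-y}}\rho\cdot\rho(y)=e^{-y}.\tag{7}$$

**Survival.** Fix one initial particle. Let $Z$ be the sum of $e^{-y(v)}$ over its descendants $v$ in the last generation. By (7), $\mathbb EZ=e^{-y_0}$.

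To bound $\mathbb EZ^2$, fix a vertex $v$ and condition on pairs and coins at its strict ancestors that make it such a descendant. Its own term is at most $1$. Every other final particle lies in the subtree of one of at most $dt^3$ vertices $u$ that branch off the path to $v$.

Fix $u$, and let $o$ be the last particle that is a strict ancestor of $u$. Property (P1) at the parent of $u$ gives $y(o)+S(u)-S(o)\ge-C_0$. So each offspring $o'\ge u$ of $o$ has
$$e^{-y(o')}\le\rho^{-1}e^{C_0}e^{-(S(o')-S(u))}.$$
No such offspring extends another, so by (2) the last factors have expected sum at most $1$. Later generations preserve this expectation by (7). Hence
$$\mathbb EZ^2\le(1+dt^3e^{C_0}/\rho)\,\mathbb EZ.$$
By Cauchy–Schwarz, $\mathbb P(Z>0)\ge c\rho e^{-y_0}/t^3$. The $d^m$ initial particles evolve independently, so all die out with probability at most $e^{-ct^4}\le t^{-3}$.

**Queries.** Consider a particle with offset $y$, and fix the lengths of $a$ and $z$ in (3). The expected number of $z$ satisfying (3) is at most
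$$e^{\ell-y}\,\mathbb E\sum_ze^{-(S(a)-S(o))-(\hat S(z)-\hat S(a))}=e^{\ell-y}.$$
There are at most $t^2$ choices of lengths, and each $z$ causes at most $t$ queries. By (7), the expected number of queries in steps 1 and 2 is at most
$$d^m(1+t^5e^{\ell-y_0})\le Ct^{12}e^\ell/\rho.$$
So the limit $B$ is exceeded with probability at most $t^{-3}$.

**Cost and calls.** We have $m\le Ct$, so step 4 fits in one call. A successful stage raises $S$ by at most $t^2\log(1/\rho)+\ell+C_0(m+t)$. An abandoned stage raises it by at most $Ct^3$, and has probability at most $2t^{-3}$. For $t\ge C_1$, the expected increase is therefore at most $t^2(1+\log(1/\rho))$.

A stage reads the models only in the first $m$ levels and fewer than $t$ levels below nonfinal particles. The fixed word in step 3 thus ensures that the new prefix's subtree has not been inspected. The same bounds apply to the next stage, conditionally on the past.

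Every stage produces at least $t^2t_0$ tokens and uses at most $t^2r+2\le t^2(r+1/t)$ calls. So at most $N/(t^2t_0)+1$ stages are needed. Truncating the last stage changes $S$ by $O(1)$. Letting $N\to\infty$ proves the proposition. ∎

### A.4 Proof of Proposition 3.7

Take any decoder. Pad its output so that $t$ divides $N$, and add calls that query all strict ancestors of the output. The number of calls $\mathcal C$ then satisfies
$$\mathbb E\,\mathcal C\le(1/K+1/B)N+O(1).$$
Here $O(1)$ is independent of $N$. Let $\varepsilon=\mathbb ES(\hat v)/N$. We may assume $\varepsilon\le\lambda$, since otherwise the bound already holds.

**Step 1: a potential that includes the draft future.** Define
$$W(v)=\sum_{z\ge v}e^{-(\hat S(z)-\hat S(v))-(|z|-|v|)/t},\qquad\Phi(v)=S(v)-\log W(v)+\frac{|v|}t.$$
The variable $W(v)$ depends only on auxiliary outputs in the subtree of $v$. It satisfies $W(v)\ge1$, $\mathbb EW(v)\le2t$, and
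$$W(v)=1+e^{-1/t}\sum_xe^{-(\hat S(vx)-\hat S(v))}W(vx).\tag{8}$$

Say that a pair $a<u$, with $|u|-|a|\le t$, is *exposed* by a call if that call queries every vertex from $a$ to the parent of $u$. A call exposes at most $dBt$ pairs. An exposed pair is *lucky* if
$$\inf_{z\ge u}\Phi(z)<\Phi(u)+D(u)-D(a)-L-w.$$

Condition on all auxiliary outputs, the decoder's randomness and the answers before the call. This determines the exposed pairs. If $(a,u)$ is one of them, no vertex in the subtree of $a$ has been queried. The distributions $p_v$ in that subtree are therefore independent, each with its conditional law given $q_v$. By (8),
$$T_k=\sum_{z\ge u,\ |z|=k}e^{S(a)-\Phi(z)},\qquad k\ge|u|,$$
is a nonnegative supermartingale. The conditional mean of its first term is
$$e^{-(\hat S(u)-\hat S(a))-|u|/t}\,W(u)=e^{S(a)-\Phi(u)-D(u)+D(a)}.$$
By the maximal inequality, the pair is lucky with conditional probability at most $e^{-L-w}$. This holds however favorable the auxiliary outputs are. The expected number of lucky pairs is thus at most $2dte^{-w}N+O(1)$.

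The same supermartingale, started at the root, gives $\mathbb P(\inf_z\Phi(z)<-y)\le2te^{-y}$.

**Step 2: few blocks are bad.** Put $I_n=\min_{n\le k\le N}\Phi(\hat v_k)$. This sequence is nondecreasing. Since $I_N\le S(\hat v)+N/t$, the last bound gives
$$\mathbb E(I_N-I_0)\le\varepsilon N+N/t+O(1).$$
Split the output into $N/t$ blocks of length $t$. Call a block *bad* if it contains a lucky pair or if $I$ rises by more than $w$ across it. For $C_1$ large we have $2dt^2e^{-w}\le1/w$. So the number $\mathcal B$ of bad blocks satisfies
$$\mathbb E\,\mathcal B\le\frac Nt\cdot\frac{\lambda t+2}w+O(1).\tag{9}$$

**Step 3: calls give admissible hops.** For any path $u_0,\ldots,u_t$ in the tree, let
$$\zeta_m=1+\sum_{z\text{ a sibling of }u_{m+1}}e^{-(\hat S(z)-\hat S(u_m))}W(z).$$
Call the path *regular* if $1+\sum_{m<t}\zeta_m\le e^{w-1}$.

Consider a regular output block $u_n=\hat v_{jt+n}$ that is not bad. Write $S_n,\hat S_n,D_n$ for the values at $u_n$, and put
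$$V_n=\hat S_n-\log W(u_n),\qquad b=I_{jt}-j-1.$$
Since $\Phi(u_n)=V_n-D_n+j+n/t\ge I_{jt}$, we have
$$S_n\ge V_n-D_n\ge b\qquad(0\le n\le t).\tag{10}$$
Let $(u_a,u_n)$ be exposed. It is not lucky, and $\inf_{z\ge u_n}\Phi(z)\le I_{jt+n}\le I_{jt}+w$. Hence
$$V_n-D_a\le b+1+L+2w.\tag{11}$$
Iterating (8) gives
$$e^{-V_n}\le\sum_{m=n}^{t-1}\zeta_me^{-\hat S_m}+e^{-V_t}.$$
By regularity and (11), either $\hat S_m-D_a\le b+L+3w$ for some $m\in[n,t)$, or $V_t-D_a\le b+L+3w$. By (10), the first case gives $X_m+D_m-D_a\le L+3w$, and the second gives $D_t-D_a\le L+3w$. In both cases the hop $a\to n$ is $(L+3w)$-admissible.

For any block $j$, let $r_j$ be the number of calls that query its vertices $u_0,\ldots,u_{t-1}$. These calls cut the block into $r_j$ exposed pairs. So $R\le r_j$ on every regular block that is not bad. Call indices are nondecreasing along the output, so $\sum_j(r_j-1)\le\mathcal C$.

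**Step 4: counting paths.** Give every path of length $t$ the weight
$$g=e^{-\mu(R-1)}\mathbf 1\{R<\infty\}+\mathbf 1\{\text{not regular}\}+e^{-\lambda t}.$$
Consider the probability measure $\mathbb E\sum_{|v|=t}e^{-S(v)}(\cdot)$. Sibling subtrees are independent of the pairs on the path, so $1+\sum_m\zeta_m$ has mean at most $Ct^2$. The path is therefore irregular with probability at most $Ct^2e^{-w}\le e^{-\lambda t}$. Together with (2) and the hypothesis, this shows that $g$ has mean at most $3e^{-\lambda t}$.

Let
$$Z=\sum_{|v|=N}e^{-S(v)}\prod_jg_j(v),$$
where $g_j(v)$ is the weight of block $j$ of $v$. For fixed $v$, different blocks depend on disjoint sets of pairs. Hence $\mathbb EZ\le(3e^{-\lambda t})^{N/t}$.

On the output, $g_j\ge e^{-\lambda t}$ for bad blocks, and $g_j\ge e^{-\mu(r_j-1)}$ for all others. Therefore
$$\log Z\ge-S(\hat v)-\mu\,\mathcal C-\lambda t\,\mathcal B.$$
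Take expectations and use $\mathbb E\log Z\le\log\mathbb EZ$ and (9). Dividing by $N$ and letting $N\to\infty$ proves the proposition. ∎

### A.5 Proof of Theorem 3.3

Fix a small $\eta\le1/10$ and a large $A$. Since $hL\to\infty$, we have $L\to\infty$ and $n_*=o(L^2)$. On a horizon $t=O(L^2)$, the events $\mathcal D(\delta)$ and $\mathcal S(\delta)$ have probability tending to one for each fixed $\delta$. This follows from Lemma A.2 and Donsker's theorem.

**Lower bound.** Fix $\nu\ge0$, with $\nu=0$ if $\kappa=0$. Set
$$t=\lfloor AL^2/\sigma^2\rfloor,\qquad w=\eta L,\qquad\mu=\frac{\nu\sigma^2}{hL}\to0.$$
Suppose that $R<\infty$ and that $\mathcal D(\eta)\cap\mathcal S(\eta)$ holds. Take an optimal sequence of hops. Each $k<t-n_*$ lies in a hop $a\le k<n$. Its witness $m$ satisfies $m<t$ and $|m-k|\le n_*$. By (4),
$$X_k+h(n-a)\le(1+5\eta)L.$$
Hence the range of $S$ on $[0,t]$ is at most $(1+6\eta)L$. Summing $1/(n-a)$ over $k$ gives
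$$R\ge\sum_{k<t-n_*}\frac{h}{(1+7\eta)L-X_k}.$$

Let $\omega$ be a standard Brownian motion on $[0,A]$. Donsker's theorem, applied to a bounded upper semicontinuous functional, yields
$$\limsup\mathbb E_Q[e^{-\mu(R-1)};R<\infty]\le\mathbb E\Big[\exp\Big(-\int_0^A\frac{\nu\,ds}{1+7\eta-\omega_s+\min\omega}\Big);\ \max\omega-\min\omega\le1+6\eta\Big].$$
Split according to the integer $j\in[0,2/\eta]$ with $-(j+1)\eta<\min\omega\le-j\eta$. On that event, $Y_s=1+8\eta-j\eta-\omega_s$ stays in $(\eta,1+9\eta)$ and exceeds the denominator above. By (5) and (6), for large $A$ the hypothesis of Proposition 3.7 eventually holds with
$$\lambda=\frac{\sigma^2}{L^2}\Big(\frac{\Lambda(\nu)}{(1+9\eta)^2}-\eta\Big).$$
Here $\lambda t=O(1)$ and $\mu/B=o(L^{-2})$. Reading $0/0$ as $0$, the proposition gives
$$\liminf\frac{\theta L^2\Delta}{\sigma^2}\ge\frac{\Lambda(\nu)}{(1+9\eta)^2}-\eta-\frac{\log3}A-\frac\nu\kappa.$$
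Let $A\to\infty$, then $\eta\to0$, and take the supremum over $\nu$.

**Upper bound.** By monotonicity in $K$ and Lemma 3.2, we may assume $0<\kappa<1$. Put
$$J=(\eta,1-\eta),\qquad z=\frac{1-5\eta}\kappa,\qquad z'=\frac{1-6\eta}\kappa.$$
Let $\mathcal O$ be the open set of continuous paths $Y$ on $[0,A]$ that stay in $J$, end in $(0.4,0.6)$, and satisfy $A^{-1}\int_0^Ads/Y_s<z$.

The limit in (5) is finite and differentiable on $\mathbb R$. So the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), applied after normalizing, gives
$$\liminf_{A\to\infty}\frac1A\log\mathbb P(Y\in\mathcal O)\ge-\inf_{u<z}\ \sup_{\nu\in\mathbb R}\big(\Lambda_J(\nu)-\nu u\big).$$
This holds along any sequence of starting points in $[1/3,2/3]$, and hence uniformly over them. Choose $u=\min\{z',\Lambda_J'(0)\}$. By concavity and (6), the supremum at this $u$ is at most
$$\sup_{\nu\ge0}\big(\Lambda_J(\nu)-\nu z'\big)\le F_\eta:=\frac1{(1-2\eta)^2}\,F\Big(\frac{\kappa}{(1-6\eta)(1-2\eta)^2}\Big).$$
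By Lemma 3.2, $F_\eta\to F(\kappa)$ as $\eta\to0$.

We now define a plan. Take
$$\ell=L-\sqrt L,\qquad t_0=t=\lfloor A\ell^2/\sigma^2\rfloor,\qquad G=[\ell/3,2\ell/3],\qquad\rho=e^{-A(F_\eta+\eta)}.$$
For $y\in G$, put $Y_n=1-(y+S_n)/\ell$. Let $\mathcal A_y$ consist of the trajectories in $\mathcal D(\eta^2/2)\cap\mathcal S(\eta^2/2)$ for which $(Y_n)$, interpolated and rescaled to $[0,A]$, lies in $\mathcal O$. For large $A$, Donsker's theorem gives $\rho(y)\ge\rho$ eventually. This is uniform in $y$, by passing to convergent subsequences of $y/\ell$. Properties (P1) and (P2) hold for large $L$.

For (P3), hop from $a$ to $n=\min\{t,\ a+\lfloor(Y_a-2\eta^2)\ell/h\rfloor\}$. Then
$$y+S_a+\hat S_n-\hat S_a\le(1-Y_a)\ell+\eta^2\ell+h(n-a)+\eta^2\ell\le\ell.$$
Every nonfinal hop has length at least $(1-4\eta)Y_k\ell/h$ for each $k\in[a,n)$. The number of hops is therefore at most
$$1+\sum_{k<t}\frac{h}{(1-4\eta)\ell Y_k}\le1+(1+o(1))\frac{hzt}{(1-4\eta)\ell},$$
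uniformly over the trajectories. Let $r$ be this bound, rounded up. Since $K=o(t)$,
$$\frac{K(r+1/t)}t\to\frac{1-5\eta}{1-4\eta}<1.$$
The other conditions of Proposition 3.6 hold because $t\asymp L^2$ and $\rho$ is fixed. Thus
$$\limsup\frac{\theta L^2\Delta}{\sigma^2}\le F_\eta+\eta+\frac1A.$$
Let $A\to\infty$ and then $\eta\to0$. ∎

### A.6 Proof of Theorem 3.5

We first bound the probability that the walk can be crossed by admissible hops at all.

**Lemma A.4.** *Let $L\ge1$, $0<\eta\le1/10$ and $n'=\lceil(1+4\eta)L/h\rceil$. For positive integers $s$ and $M$, put $t=n'+M(n'+s)$. Then*
$$Q\big(R_t((1+3\eta)L)<\infty\big)\le(C_2L/\sqrt s)^M+2(t+1)^2e^{-c\eta^2L}.$$

*Proof.* Suppose that $R<\infty$ and that $\mathcal D(\eta)$ holds. If $k+n'<t$, apply (4) to the hop with $a\le k<n$. Its witness lies in $(k,k+n']$ and satisfies $S_m\le\min_{j\le t}S_j+2L$.

Let $b=\min_{j\le n'}S_j$. The case $k=0$ shows that $S\ge b-2L$ throughout $[0,t]$. Also, each window $(k,k+n']$ as above contains a time with $S_m\le b+2L$.

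Let $\tau_1$ be the first time after $n'$ with $S_m\le b+2L$, and let $\tau_{i+1}$ be the first such time after $\tau_i+s$. These are stopping times, and $\tau_M+s\le t$. In the $s$ steps after each $\tau_i$, the walk never falls more than $4L$ below $S_{\tau_i}$. The strong Markov property and Lemma A.3 give the first term of the bound. Lemma A.2 gives the second. ∎

**Part (b), lower bound.** Fix $\eta$ and $M$, and take $s=\lceil\eta n'\rceil$ in Lemma A.4. The first term has order $(hL)^{M/2}$. The second is $e^{-\Omega(L)}$, which is negligible because $L\gg\log(1/h)$. So Proposition 3.7 applies with $\mu=0$, $w=\eta L$ and
$$\lambda t=\frac M2\log\frac1{hL}-O(1).$$
This quantity tends to infinity and is $o(L)$, and also $\log t=o(L)$. Hence $\theta\Delta\ge(1-o(1))\lambda$. Finally,
$$t\sim\big(1+M(1+\eta)\big)(1+4\eta)L/h.$$
Letting $M\to\infty$ and $\eta\to0$ gives the lower bound.

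**Part (b), upper bound.** Fix a small $\eta$, and take
$$r=1,\quad\ell=(1-\eta)L,\quad G=[\eta L,3\eta L],\quad t=\lfloor(1-5\eta)L/h\rfloor,\quad t_0=\lfloor(1-\eta)t\rfloor.$$
Since $hL\to0$, we have $L=o(\sqrt t)$. Let $H=\delta\sqrt t$, where $\delta>0$ is small in terms of $\eta$. By Lemma A.3 and Markov's inequality, the walk started at $y\in G$ leaves $[0,H]$ at the top within $\eta t/2$ steps with probability at least
$$\Big(c-\frac{2C\delta^2}\eta\Big)\frac yH=\Omega(\sqrt{hL}).$$
From there, its first passage to $(-\infty,3\eta L]$ takes between $(1-\eta)t$ and $(1-\eta/2)t$ steps with probability bounded away from zero, by Donsker's theorem.

Let $\mathcal A_y$ consist of these trajectories, stopped at that passage time $\tau$, that also satisfy $D_\tau\le ht+\eta L$. By Lemma A.2, the extra condition removes probability at most $e^{-\Omega(L)}$. So we may take $\rho=c_\eta\sqrt{hL}$ for some $c_\eta>0$. Then $\log(1/\rho)=o(L)$.

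At time $\tau$ the walk lies in $[3\eta L-C_0,3\eta L]$, so (P1) and (P2) hold. A single hop satisfies (P3), because
$$y+S_\tau+D_\tau\le3\eta L+(1-5\eta)L+\eta L=\ell.$$
For small $\eta$, all conditions of Proposition 3.6 eventually hold. It gives
$$\theta\Delta\le\frac{1+o(1)}{(1-\eta)(1-5\eta)}\cdot\frac h{2L}\log\frac1{hL}.$$
Let $\eta\to0$.

**The intermediate regime.** Suppose $L\to\infty$, $hL\to\alpha\in(0,\infty)$ and $hK/L\to0$. We show that $\Delta=\Theta(L^{-2})$ along this sequence.

For the lower bound, use Lemma A.4 with $\eta=1/10$, $M=1$ and $s=\lceil(20C_2L)^2\rceil$. Then $t=O(L^2)$, and the probability is eventually at most $1/10$. Proposition 3.7, with $\mu=0$, $w=L/10$ and $\lambda t=\log10$, gives $\theta\Delta\ge(\log(10/3)-o(1))/t$.

For the upper bound, take
$$r=1,\qquad\ell=L/2,\qquad G=[L/16,3L/16],\qquad t_0=t=\lfloor L/(8h)\rfloor\asymp L^2.$$
Require $y+S_n$ to stay in $(0,L/4)$ and to end in $(3L/32,5L/32)$, and require $D_t\le L/4$. By Donsker's theorem and Lemma A.2, this has probability bounded away from zero, uniformly in $y\in G$. It defines a plan with constant $\rho$, and Proposition 3.6 gives $\Delta=O(L^{-2})$.

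**Part (a).** Write
$$f(h,L)=\frac hL\log\Big(1+\frac1{hL}\Big),\qquad L_h=\log(2+1/h).$$
We claim there is $C_3$ such that $1/C_3\le\Delta/f\le C_3$ whenever $L\ge C_3L_h$ and $K\le\max\{1,L/(C_3h)\}$.

If not, there is a sequence with $L/L_h\to\infty$ and $hK/L\to0$ along which $\Delta/f$ tends to $0$ or $\infty$. Pass to a subsequence on which $hL$ converges in $[0,\infty]$. The limit $0$ contradicts part (b). A finite positive limit contradicts the intermediate regime. The limit $\infty$ contradicts Theorem 3.3. This proves the claim.

The function $f$ decreases in $L$. Moreover $f(h,L')\asymp h$, uniformly for $h\in(0,\log d]$ and $L'\in[C_3L_h,C_3L_h+1]$. So for $L\ge C_3L_h$ we have $\min\{h,f\}\asymp f$, and the claim gives the result.

For $L<C_3L_h$ we have $\min\{h,f\}\asymp h$. Monotonicity and the claim give
$$\Delta(B,K)\ge\Delta\big(\lceil e^{C_3L_h}\rceil,1\big)\ge ch,$$
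and Lemma A.1(ii) gives $\Delta(B,K)\le Ch$ with no calls. ∎
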